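\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\asto}{\xrightarrow{\mathrm{a.s.}}}
\newcommand{\dto}{\xrightarrow{\mathrm{d}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Two-Slope A-GARCH: A Short Proof of the\\ Quasi Maximum Likelihood Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Two-Slope A-GARCH model, volatility responds with different slopes on the two sides of an estimated threshold, and the likelihood is not twice continuously differentiable. Frederiksen and Vilandt (2026) studied the quasi maximum likelihood estimator over a compact box, for a stationary ergodic process whose iid innovations have a continuous positive density. They proved strong consistency and, for innovations with a finite fourth moment, found the $\sqrt n$ limit law at interior points and when the right slope is zero. We give a short, self-contained proof under the same assumptions. The main observation is that the likelihood needs only an upper bound at the estimator, and that a suitable bound follows from $\log y\le y-1$. This removes the usual moment estimates for the ratio of true to fitted variance. The only moment of the process that has to be estimated is one second moment at the true parameter, and the same argument covers every point of the box.
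\end{abstract}

\section{Introduction}

In a generalized autoregressive conditional heteroskedasticity (GARCH) model \citep{B86}, a return is the product $x_t=\sigma_tz_t$ of a volatility determined by the past and an iid innovation. With $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$, the Two-Slope A-GARCH (TS-AGARCH) model is
\begin{equation}\label{eq:model}
\sigma_t^2=g_\theta(x_{t-1})+\beta\sigma_{t-1}^2,\qquad
g_\theta(x)=\omega+\alpha_1(x-\gamma)_+^2+\alpha_2(x-\gamma)_-^2,
\end{equation}
where $\theta=(\omega,\alpha_1,\alpha_2,\gamma,\beta)^\top$. \citet{FV26}, henceforth FV, developed the theory of its Gaussian quasi maximum likelihood estimator (QMLE) for stationary ergodic data and innovations with a continuous positive density. Their Theorem 4.1 gives strong consistency. Their Theorem 4.2, which also requires $\E[z_0^4]<\infty$, gives the limit law at the rate $\sqrt n$. The limit is normal if the true value $\theta_0$ is an interior point, and is a normal vector projected on a half-space if $\alpha_1=0$ is the only binding constraint.

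Our contribution is a simpler proof of these two theorems. It rests on three observations.

\textit{(i) The fitted variance $\sigma_t^2(\theta)$ need not be bounded below in terms of the true one.} The derivatives of the likelihood contain powers of $\sigma_t^2/\sigma_t^2(\theta)$, and the standard proofs bound moments of the supremum of this ratio near $\theta_0$ \citep[see][]{BHK03,FZ04,SM06}. FV bound its eighth moment, as well as mixed moments with the derivatives of $\sigma_t^2(\theta)$. However, a fitted variance that is far too small can raise a likelihood contribution only by an integrable amount that depends on $z_t$ alone. A quadratic \emph{upper} bound for the likelihood therefore holds without any control of the ratio. The matching lower bound is needed at a single point, at distance $O_{\P}(n^{-1/2})$ from $\theta_0$, and there all $n$ ratios are close to one with high probability.

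\textit{(ii) Second derivatives are needed only at $\theta_0$.} Almost surely no return equals the true threshold, so each likelihood contribution has a second order expansion at $\theta_0$. Dominated convergence and the ergodic theorem dispose of the remainders. The jumps of the Hessian never enter.

\textit{(iii) Continuity suffices to remove the initial value.} The total effect of the initial value on the log-likelihood converges uniformly to a continuous function. It therefore cancels when two points tending to $\theta_0$ are compared, and no second estimator is needed.

The proof of FV is the only earlier one that we know of. We keep their identification argument, their observation that the threshold is almost surely not hit, and their use of the left branch of $g_\theta$ in a telescoping product, a technique going back to \citet{LH94} and \citet{JR04}. Consistency is proved by the method of \citet{W49}. The passage from a quadratic approximation to a projection on a cone is classical \citep{C54,G94,A99}, and was applied to GARCH models by \citet{FZ07} and \citet{FT19}. Our comparison of two points is in the style of \citet{P85}. Recently, \citet{LBS26} simplified the analysis of the projection, taking the quadratic approximation as their starting point. Our simplification concerns the approximation itself. Observation \textit{(i)} has relatives for iid data in the one-sided likelihood ratio bounds of \citet{WS95} and in the usual proof of local asymptotic normality \citep[Theorem 7.2]{V98}. We have not seen it used for GARCH models.

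Section \ref{sec:process} sets out the assumptions and two properties of the process, Section \ref{sec:lik} introduces the likelihood, and Section \ref{sec:asym} states the theorems and compares the two proofs. The Appendix contains the complete argument, which invokes no result of FV.

\section{The TS-AGARCH process}\label{sec:process}

The parameter space is the box
\begin{equation*}
\Theta=[\omega_L,\omega_U]\times[0,\alpha_U]\times[\alpha_L,\alpha_U]\times[\gamma_L,\gamma_U]\times[\beta_L,\beta_U],
\end{equation*}
whose sides have positive length, with $\omega_L,\alpha_L,\beta_L>0$ and $\beta_U<1$. For a true value $\theta_0=(\omega_0,\alpha_{1,0},\alpha_{2,0},\gamma_0,\beta_0)^\top$, the data satisfy
\begin{equation}\label{eq:dgp}
x_t=\sigma_tz_t,\qquad \sigma_t^2=g_{\theta_0}(x_{t-1})+\beta_0\sigma_{t-1}^2,\qquad \sigma_t>0,\qquad t\in\mathbb Z.
\end{equation}
Let $\F_t$ be the $\sigma$-field generated by $\{(x_s,\sigma_s):s\le t\}$. Then $\sigma_t$ is $\F_{t-1}$-measurable, and $\sigma_t^2\ge\omega_0$.

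\begin{assumption}\label{ass}
The $z_t$ are iid with $\E[z_0]=0$, $\E[z_0^2]=1$ and a continuous, strictly positive density on $\R$. The process $\{(x_t,\sigma_t)\}$ is a strictly stationary and ergodic solution of \eqref{eq:dgp} with $\theta_0\in\Theta$, and $z_t$ is independent of $\F_{t-1}$.
\end{assumption}

This is the setting of Section 4 of FV, and it is in force throughout. In addition to stationarity and ergodicity, FV assume
\begin{equation}\label{eq:lyap}
\E\big[\log\big(\beta_0+\alpha_{1,0}(z_0)_+^2+\alpha_{2,0}(z_0)_-^2\big)\big]<0.
\end{equation}
Their Theorem 2.1 shows that \eqref{eq:lyap} implies geometric ergodicity, so that a stationary solution exists. We do not reprove that separate result, and our proofs use neither it nor \eqref{eq:lyap}.

\subsection{Stochastic properties}

Part (ii) of the following lemma is the only estimate of a moment of the process in this paper.

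\begin{lemma}\label{lem:process}
\begin{itemize}
\item[(i)] With probability 1, $\sum_{t\in\mathbb Z}\rho^{|t|}(\sigma_t^2+x_t^2)<\infty$ for every $\rho\in(0,1)$.
\item[(ii)] If $\E[z_0^4]<\infty$, there is a number $b>\beta_0$ such that
\begin{equation*}
B_t:=\frac1{\sigma_t^2}\sum_{i=1}^\infty b^i(1+x_{t-i}^2)\qquad\text{satisfies}\qquad\E[B_t^2]<\infty .
\end{equation*}
\end{itemize}
\end{lemma}

Part (i) is an instance of a known principle on the growth of stationary sequences \citep{T74}. Pathwise bounds of this kind also take the place of fractional moments in \citet{FKZ24}.

\section{Likelihood based estimation}\label{sec:lik}

Let $\hat\sigma_0^2(\theta)=\hat\sigma_0^2$ be a positive random variable that depends on neither $\theta$ nor $n$, and put $\hat\sigma_t^2(\theta)=g_\theta(x_{t-1})+\beta\hat\sigma_{t-1}^2(\theta)$ for $t\ge1$. The QMLE $\hat\theta_n$ is any measurable maximizer over $\Theta$ of
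\begin{equation*}
\hat\LL_n(\theta)=\sum_{t=1}^n\hat\ell_t(\theta),\qquad
\hat\ell_t(\theta)=-\frac12\Big(\log\hat\sigma_t^2(\theta)+\frac{x_t^2}{\hat\sigma_t^2(\theta)}\Big).
\end{equation*}
Define $\LL_n$ and $\ell_t$ in the same way from the stationary solution of the recursion,
\begin{equation}\label{eq:series}
\sigma_t^2(\theta)=\sum_{i=1}^\infty\beta^{i-1}g_\theta(x_{t-i}).
\end{equation}
We write $\partial$ for the gradient in $\theta$, which is one-sided on the boundary of $\Theta$.

\begin{lemma}\label{lem:init}
With probability 1, the series \eqref{eq:series} and its termwise gradient converge uniformly on $\Theta$, and $\sigma_t^2(\theta_0)=\sigma_t^2$. Moreover, $\Delta_n:=\hat\LL_n-\LL_n$ converges uniformly on $\Theta$ to a continuous function.
\end{lemma}

The likelihood ratio depends on $\theta$ only through the relative error
\begin{equation*}
v_t(\theta)=\frac{\sigma_t^2(\theta)}{\sigma_t^2}-1>-1 .
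\end{equation*}
Indeed, $2(\ell_t(\theta)-\ell_t(\theta_0))=m_t(v_t(\theta))$, where, with $f(y)=y-1-\log y\ge0$,
\begin{equation}\label{eq:m}
m_t(v):=\frac{z_t^2v}{1+v}-\log(1+v)=f(z_t^2)-f\Big(\frac{z_t^2}{1+v}\Big)\le f(z_t^2),\qquad v>-1.
\end{equation}
The bound $f(z_t^2)$ is integrable, because $\E[z_0^2]=1$ and the density of $z_0$ is bounded near zero. It is used for both consistency and the limit law.

\section{Asymptotic properties of the QMLE}\label{sec:asym}

The first result is Theorem 4.1 of FV.

\begin{theorem}\label{thm:cons}
Under Assumption \ref{ass}, $\hat\theta_n\asto\theta_0$.
\end{theorem}

For the second, put
\begin{equation*}
D_t=\frac{\partial\sigma_t^2(\theta_0)}{\sigma_t^2},\qquad
\Omega=\frac12\E[D_tD_t^\top],\qquad |\lambda|_\Omega^2=\lambda^\top\Omega\lambda .
\end{equation*}
Let $\Lambda\subset\R^5$ be the cone generated by $\Theta-\theta_0$. Its $j$th factor is $[0,\infty)$, $(-\infty,0]$ or $\R$, according as the $j$th coordinate of $\theta_0$ is at its lower bound, at its upper bound or at neither.

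\begin{theorem}\label{thm:dist}
Let Assumption \ref{ass} hold and let $\E[z_0^4]<\infty$. Then $\Omega$ is finite and positive definite, and
\begin{equation*}
\sqrt n(\hat\theta_n-\theta_0)\dto\Pi Z,\qquad Z\sim\mathrm N(0,\Sigma),\qquad\Sigma=\frac{\mathbb V[z_0^2]}2\,\Omega^{-1},
\end{equation*}
where $\Pi$ is the projection on $\Lambda$ in the norm $|\cdot|_\Omega$. In particular:
\begin{itemize}
\item[(a)] For $\theta_0$ in the interior of $\Theta$, the limit is $\mathrm N(0,\Sigma)$.
\item[(b)] If $\alpha_{1,0}=0$ and the other four coordinates lie strictly between their bounds, the limit is
\begin{equation*}
Z-\frac{\min\{Z_2,0\}}{\Sigma_{22}}\,\Sigma e_2,\qquad e_2=(0,1,0,0,0)^\top,\quad Z_2=e_2^\top Z.
\end{equation*}
\end{itemize}
\end{theorem}

Cases (a) and (b) make up Theorem 4.2 of FV. To describe the proof, let $h=\theta-\theta_0$ and $\mathcal S_n=\frac12\sum_{t=1}^n(z_t^2-1)D_t$. Lemma \ref{lem:quad} shows that, as $n\to\infty$ and $h\to0$ at any rate,
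\begin{equation}\label{eq:onesided}
\hat\LL_n(\theta)-\hat\LL_n(\theta_0)\le\mathcal S_n^\top h-\frac n2|h|_\Omega^2+o(1+n|h|^2),
\end{equation}
with equality if $|h|\max_{t\le n}B_t$ is small. We use the inequality at $\hat\theta_n$, and the equality at the maximizer of the quadratic over $\Lambda$. The likelihood at the first point is at least that at the second, which forces the two points to agree up to $o_\P(n^{-1/2})$. This gives the rate and the limit law in one step.

\begin{remark}
The two proofs compare as follows.
\begin{itemize}
\item Of the six-step moment analysis in Lemma A.8 of FV, only the telescoping bound survives, as Lemma \ref{lem:process}(ii). No moment of $\sigma_t^2/\sigma_t^2(\theta)$ is estimated.
\item Their integral expansion of the score and their uniform convergence of the discontinuous Hessian (their Lemmas A.4 and A.5) give way to dominated convergence at $\theta_0$. No second derivative of $\sigma_t^2(\theta)$ is computed.
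\item Their limit theorem for the maximizer of $\LL_n$, their comparison of the two scores (their Lemmas A.3 and A.6) and their comparison of the two maximizers give way to one projection inequality.
\item The fractional moment of $x_t$, which they derive from Markov chain theory, is not needed.
\end{itemize}
In exchange we use $\E[|\log z_0^2|]<\infty$, which their assumptions on $z_0$ imply.
\end{remark}

\appendix
\section{Appendix}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|_2$ for the $L^2$ norm, and $c$ for a finite non-random constant that may change between appearances. Apart from elementary facts, two standard theorems on a stationary ergodic sequence $\{\xi_t\}$ are used.
\begin{itemize}
\item The ergodic theorem: if $\xi_0$ has an integrable positive or negative part, the averages of $\xi_t$, taken forward or backward in time, converge a.s.\ to $\E[\xi_0]\in[-\infty,\infty]$.
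\item The central limit theorem of \citet{B61}, combined with the Cram\'er--Wold device: if the $\xi_t$ are square integrable martingale differences in $\R^k$, then $n^{-1/2}\sum_{t=1}^n\xi_t\dto\mathrm N(0,\E[\xi_0\xi_0^\top])$.
\end{itemize}
Every supremum over $\theta$ below is that of a continuous function, and hence is measurable.

\subsection{Proof of stochastic properties}

\noindent\textbf{Proof of Lemma \ref{lem:process}:} (i) The increments $\log\sigma_t^2-\log\sigma_{t-1}^2$ are stationary, ergodic and at least $\log\beta_0$. By the ergodic theorem, $t^{-1}\log\sigma_t^2$ has an a.s.\ limit in $(-\infty,\infty]$ as $|t|\to\infty$. By stationarity it tends to zero in probability, so the limit is zero. Hence $\rho^{|t|/2}\sigma_t^2$ is a.s.\ bounded in $t$. Since $\sigma_t^2+x_t^2=\sigma_t^2(1+z_t^2)$ and $\sum_t\rho^{|t|/2}(1+z_t^2)$ has a finite mean, the claim follows for all rational $\rho$, and so for all $\rho$.

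(ii) By \eqref{eq:dgp} and $\sigma_k^2\ge\omega_0$,
\begin{equation*}
\frac{\sigma_{k+1}^2}{\sigma_k^2}\ge\beta_0+\alpha_{2,0}\Big(z_k-\frac{\gamma_0}{\sigma_k}\Big)_-^2
\ge\beta_0+\alpha_{2,0}\Big(z_k+\frac{|\gamma_0|}{\sqrt{\omega_0}}\Big)_-^2=:A_k .
\end{equation*}
Here $A_k\ge\beta_0$, with strict inequality with positive probability, so $q:=\|1/A_0\|_2<1/\beta_0$. Telescoping gives
\begin{equation*}
\frac{1+x_{t-i}^2}{\sigma_t^2}\le(\omega_0^{-1}+z_{t-i}^2)\frac{\sigma_{t-i}^2}{\sigma_t^2}
\le\frac{\omega_0^{-1}+z_{t-i}^2}{\beta_0}\prod_{k=t-i+1}^{t-1}\frac1{A_k}.
\end{equation*}
The factors on the right are independent and $\E[z_0^4]<\infty$, so the $L^2$ norm is at most $cq^i$. Any $b\in(\beta_0,1/q)$ gives $\|B_t\|_2\le c\sum_i(bq)^i<\infty$. \hfill$\square$

\subsection{Proofs of asymptotic properties of the QMLE}

Let $\psi_{t,i}(\theta)=\beta^{i-1}g_\theta(x_{t-i})$ be the $i$th term of \eqref{eq:series}. The functions $y_+^2$ and $y_-^2$ have Lipschitz derivatives. Hence, on $\Theta$, the function $g_\theta(x)$, its gradient and the Lipschitz constant of its gradient are all bounded by $c(1+x^2)$. By the product rule, for distinct $\theta,\theta'\in\Theta$ with $\beta,\beta'\le r$,
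\begin{equation}\label{eq:term}
\psi_{t,i}(\theta)+|\partial\psi_{t,i}(\theta)|+\frac{|\partial\psi_{t,i}(\theta)-\partial\psi_{t,i}(\theta')|}{|\theta-\theta'|}\le c\,i^2r^i(1+x_{t-i}^2).
\end{equation}

\subsubsection{Consistency}

\noindent\textbf{Proof of Lemma \ref{lem:init}:} The two series converge uniformly by \eqref{eq:term} with $r=\beta_U$ and Lemma \ref{lem:process}(i). That lemma also gives $\beta_0^k\sigma_{t-k}^2\to0$, so iterating \eqref{eq:dgp} yields $\sigma_t^2=\sigma_t^2(\theta_0)$. For $t\ge1$, both $\hat\sigma_t^2(\theta)$ and $\sigma_t^2(\theta)$ are at least $\omega_L$, and their difference is $\beta^t(\hat\sigma_0^2-\sigma_0^2(\theta))$. Therefore
\begin{equation*}
\sup_{\theta\in\Theta}|\hat\ell_t(\theta)-\ell_t(\theta)|\le c\,\beta_U^t(1+x_t^2)\sup_{\theta\in\Theta}|\hat\sigma_0^2-\sigma_0^2(\theta)| .
\end{equation*}
This is summable by Lemma \ref{lem:process}(i), and each $\hat\ell_t-\ell_t$ is continuous. \hfill$\square$

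\begin{lemma}\label{lem:ident}
(i) If $\theta\in\Theta$ and $v_0(\theta)=0$ a.s., then $\theta=\theta_0$. (ii) If $a\in\R^5$ and $a^\top D_0=0$ a.s., then $a=0$.
\end{lemma}

\noindent\textbf{Proof:} We first show that, for a continuous function $\varphi$ and a constant $k$,
\begin{equation}\label{eq:ident}
\varphi(x_0)+k\sigma_0^2=0\ \text{ a.s.}\qquad\Longrightarrow\qquad k=0\ \text{ and }\ \varphi\equiv0.
\end{equation}
Given $\sigma_0$, the variable $x_0$ has a positive density, so $\varphi\equiv-ks$ for almost every value $s$ of $\sigma_0^2$. If $k\neq0$, then $\sigma_0^2$ is a.s.\ constant, and by stationarity so is $g_{\theta_0}(x_0)=\sigma_1^2-\beta_0\sigma_0^2$. This is impossible, as $\alpha_{2,0}>0$ and $x_0$ has a positive density. This proves \eqref{eq:ident}.

By stationarity, the hypotheses of (i) and (ii) hold at time $1$ as well as at time $0$. We combine them with the recursion $\sigma_1^2(\theta)=g_\theta(x_0)+\beta\sigma_0^2(\theta)$.

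(i) Subtract the recursion at $\theta_0$ and apply \eqref{eq:ident} to get $\beta=\beta_0$ and $g_\theta\equiv g_{\theta_0}$. On a left half-line, $g_\theta$ is the parabola $\omega+\alpha_2(x-\gamma)^2$ with $\alpha_2>0$, which determines $(\omega,\alpha_2,\gamma)$. The right branch then determines $\alpha_1$.

(ii) Differentiate the recursion at $\theta_0$ to get $a^\top\partial g_{\theta_0}(x_0)+a_5\sigma_0^2=0$ a.s. By \eqref{eq:ident}, $a_5=0$ and, with $y=x-\gamma_0$,
\begin{equation*}
a_1+a_2y_+^2+a_3y_-^2+2a_4(\alpha_{2,0}\,y_--\alpha_{1,0}\,y_+)=0,\qquad y\in\R.
\end{equation*}
Negative $y$ give $a_1=a_3=a_4=0$, and positive $y$ then give $a_2=0$. \hfill$\square$
\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:cons}:} Fix $\theta\neq\theta_0$. By \eqref{eq:m}, $m_0$ has an integrable upper bound. Conditioning on $\F_{-1}$ gives
\begin{equation*}
\E[m_0(v_0(\theta))]=-\E\Big[f\Big(\frac1{1+v_0(\theta)}\Big)\Big]\in[-\infty,0),
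\end{equation*}
by Lemma \ref{lem:ident}(i) and since $f$ vanishes only at $1$. By continuity, the same upper bound and monotone convergence, $\theta$ has an open neighborhood $U$ in $\Theta$ with $\E[\sup_{\theta'\in U}m_0(v_0(\theta'))]<0$. The ergodic theorem gives
\begin{equation*}
2\sup_{\theta'\in U}\big(\LL_n(\theta')-\LL_n(\theta_0)\big)\le\sum_{t=1}^n\sup_{\theta'\in U}m_t(v_t(\theta'))\asto-\infty .
\end{equation*}
The same divergence holds for $\hat\LL_n$, since $\Delta_n$ is uniformly bounded by Lemma \ref{lem:init}. For each $\varepsilon>0$, finitely many such $U$ cover $\{\theta\in\Theta:|\theta-\theta_0|\ge\varepsilon\}$. Almost surely, $\hat\theta_n$ is therefore outside this set for all large $n$. \hfill$\square$

\subsubsection{Asymptotic distribution}

From now on $\E[z_0^4]<\infty$. Take $b$ from Lemma \ref{lem:process}(ii), fix $\delta\in(0,b-\beta_0)$, and let $N=\{\theta\in\Theta:|\theta-\theta_0|\le\delta\}$. On this convex set, \eqref{eq:term} holds with $r=\beta_0+\delta<b$, so its right-hand side can be replaced by $cb^i(1+x_{t-i}^2)$. In particular $|D_t|\le cB_t$. Thus $\Omega$ is finite, and it is positive definite by Lemma \ref{lem:ident}(ii).

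With $h=\theta-\theta_0$, define $R_n(\theta)$ by
\begin{equation}\label{eq:R}
2\big(\hat\LL_n(\theta)-\hat\LL_n(\theta_0)\big)=2\mathcal S_n^\top h-n|h|_\Omega^2+(1+n|h|_\Omega^2)R_n(\theta).
\end{equation}
The next lemma is the precise form of \eqref{eq:onesided}.

\begin{lemma}\label{lem:quad}
There is a constant $C$ such that, with probability 1, every sequence $\theta_n\to\theta_0$ in $\Theta$ satisfies
\begin{equation*}
\limsup_{n\to\infty}R_n(\theta_n)\le0\qquad\text{and}\qquad
R_n(\theta_n)\,\I\Big(C|\theta_n-\theta_0|\max_{1\le t\le n}B_t\le1\Big)\to0 .
\end{equation*}
\end{lemma}

\noindent\textbf{Proof:} Throughout, $\theta=\theta_0+h\in N$.

\emph{Step 1: the variance.} Almost surely no $x_s$ equals $\gamma_0$, so each $\psi_{t,i}$ is a polynomial in some neighborhood of $\theta_0$ and has a second order Taylor expansion there. By the Lipschitz bound in \eqref{eq:term}, its Hessian at $\theta_0$ has norm at most $cb^i(1+x_{t-i}^2)$, and its Taylor remainder is bounded by $cb^i(1+x_{t-i}^2)|h|^2$ on all of $N$. Sum over $i$ and divide by $\sigma_t^2$. Dominated convergence for the series gives
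\begin{equation}\label{eq:peano}
v_t(\theta)=D_t^\top h+h^\top H_th+o(|h|^2),\qquad h\to0,
\end{equation}
where $2\sigma_t^2H_t$ is the sum of these Hessians, so that $H_t$ is $\F_{t-1}$-measurable. The same summation gives
\begin{equation}\label{eq:vbounds}
|H_t|\le cB_t,\qquad|v_t(\theta)|\le cB_t|h|,\qquad|v_t(\theta)-D_t^\top h|\le cB_t|h|^2 .
\end{equation}
Choose $C$ such that $CB_t|h|\le1$ implies $|v_t(\theta)|\le1/2$.

\emph{Step 2: a scalar inequality.} Let $K_t=8(1+z_t^2+f(z_t^2))$, which is integrable and independent of $\F_{t-1}$. We claim that
\begin{equation}\label{eq:key}
m_t(v)-(z_t^2-1)v\ \begin{cases}\ \le K_tv^2&\text{for all }v>-1,\\ \ \ge-K_tv^2&\text{for }v\ge-1/2.\end{cases}
\end{equation}
For $v\ge-1/2$ both bounds follow from Taylor's theorem, since $m_t(0)=0$, $m_t'(0)=z_t^2-1$ and
\begin{equation*}
|m_t''(v)|=\big|(1+v)^{-2}-2z_t^2(1+v)^{-3}\big|\le4+16z_t^2\le2K_t .
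\end{equation*}
For $-1<v<-1/2$, \eqref{eq:m} bounds the left-hand side of \eqref{eq:key} by $f(z_t^2)+z_t^2\le K_t/4\le K_tv^2$.

\emph{Step 3: one likelihood contribution.} Put
\begin{align*}
J_t&=(z_t^2-\tfrac12)D_tD_t^\top-(z_t^2-1)H_t,\\
r_t(\theta)&=m_t(v_t(\theta))-(z_t^2-1)D_t^\top h+h^\top J_th .
\end{align*}
Then $J_t$ is integrable, and conditioning on $\F_{t-1}$ gives $\E[J_t]=\Omega$. Inserting \eqref{eq:peano} in $m_t(v)=(z_t^2-1)v-(z_t^2-\frac12)v^2+o(v^2)$ shows that $r_t(\theta)=o(|h|^2)$. By \eqref{eq:vbounds} and \eqref{eq:key}, the variable $M_t=cK_t(B_t+B_t^2)$ satisfies
\begin{equation}\label{eq:r}
r_t(\theta)\le M_t|h|^2\quad\text{always},\qquad\quad r_t(\theta)\ge-M_t|h|^2\quad\text{if }CB_t|h|\le1 .
\end{equation}
It is integrable by independence and Lemma \ref{lem:process}(ii). For $|h|\le\varepsilon$, both bounds in \eqref{eq:r} remain true with $M_t$ replaced by
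\begin{equation*}
W_t(\varepsilon)=\min\Big\{M_t,\ \sup_{\theta\in N,\ 0<|h|\le\varepsilon}\frac{|r_t(\theta)|}{|h|^2}\Big\},
\end{equation*}
and $\E[W_0(\varepsilon)]\to0$ as $\varepsilon\downarrow0$, by dominated convergence.

\emph{Step 4: averaging.} By the definitions,
\begin{equation*}
(1+n|h|_\Omega^2)R_n(\theta)=\sum_{t=1}^nr_t(\theta)+h^\top\Big(n\Omega-\sum_{t=1}^nJ_t\Big)h+2\big(\Delta_n(\theta)-\Delta_n(\theta_0)\big).
\end{equation*}
Work on the event of probability 1 on which Lemma \ref{lem:init} and the steps above hold, and the averages of $J_t$ and of $W_t(1/k)$, $k\in\mathbb N$, converge to their means. Let $\theta_n=\theta_0+h_n\to\theta_0$. The last term tends to zero by Lemma \ref{lem:init}, and the middle term is $o(n|h_n|^2)$. For each $k$ and all large $n$, the first term is at most
\begin{equation*}
|h_n|^2\sum_{t=1}^nW_t(1/k)=n|h_n|^2\big(\E[W_0(1/k)]+o(1)\big).
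\end{equation*}
If $C|h_n|\max_{t\le n}B_t\le1$, this also bounds its absolute value. Since $|\cdot|$ and $|\cdot|_\Omega$ are equivalent norms, letting $n\to\infty$ and then $k\to\infty$ proves both claims. \hfill$\square$
\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:dist}:} The terms $\frac12(z_t^2-1)D_t$ of $\mathcal S_n$ are stationary ergodic martingale differences with covariance $\frac12\mathbb V[z_0^2]\,\Omega$. Hence $G_n:=n^{-1/2}\Omega^{-1}\mathcal S_n\dto Z$ by the central limit theorem, and $n^{-1/2}G_n\asto0$ by the ergodic theorem. Let $p_n=\Pi G_n$. The projection on the closed convex set $\Lambda$ is continuous, so $p_n\dto\Pi Z$, and it satisfies
\begin{equation}\label{eq:proj}
|\lambda-p_n|_\Omega^2\le|\lambda-G_n|_\Omega^2-|p_n-G_n|_\Omega^2,\qquad\lambda\in\Lambda .
\end{equation}
Taking $\lambda=0$ gives $|p_n|_\Omega\le|G_n|_\Omega$, so that $\tilde\theta_n:=\theta_0+n^{-1/2}p_n\asto\theta_0$. As $\Lambda$ and $\Theta-\theta_0$ coincide near the origin, $\tilde\theta_n\in\Theta$ for all large $n$, almost surely. Moreover, $\E[B_0^2]<\infty$ implies
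\begin{equation*}
\P\Big(\max_{1\le t\le n}B_t>\varepsilon\sqrt n\Big)\le n\,\P(B_0^2>\varepsilon^2n)\to0,\qquad\varepsilon>0.
\end{equation*}
Since $p_n$ is tight, the event $E_n=\{\tilde\theta_n\in\Theta,\ C|\tilde\theta_n-\theta_0|\max_{t\le n}B_t\le1\}$ has probability tending to one. Put $\eta_n=(R_n(\hat\theta_n))_++|R_n(\tilde\theta_n)|$ on $E_n$, and $\eta_n=0$ otherwise. By Theorem \ref{thm:cons} and Lemma \ref{lem:quad}, $\eta_n\asto0$.

Now let $\lambda_n=\sqrt n(\hat\theta_n-\theta_0)\in\Lambda$. At $h=n^{-1/2}\lambda$, the quadratic $2\mathcal S_n^\top h-n|h|_\Omega^2$ equals $|G_n|_\Omega^2-|\lambda-G_n|_\Omega^2$. On $E_n$ we have $\hat\LL_n(\hat\theta_n)\ge\hat\LL_n(\tilde\theta_n)$, so \eqref{eq:proj} and \eqref{eq:R} give
\begin{align*}
|\lambda_n-p_n|_\Omega^2&\le|\lambda_n-G_n|_\Omega^2-|p_n-G_n|_\Omega^2\\
&\le\eta_n\big(1+|\lambda_n|_\Omega^2+|p_n|_\Omega^2\big)
\le\eta_n\big(1+2|\lambda_n-p_n|_\Omega^2+3|p_n|_\Omega^2\big).
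\end{align*}
Thus $(1-2\eta_n)|\lambda_n-p_n|_\Omega^2\le\eta_n(1+3|p_n|_\Omega^2)$ on $E_n$. It follows that $\lambda_n-p_n\to0$ in probability, and so $\lambda_n\dto\Pi Z$.

In case (a), $\Lambda=\R^5$ and $\Pi Z=Z$. In case (b), $\Lambda$ is the half-space $\{\lambda:\nu^\top\Omega\lambda\ge0\}$ with $\nu=\Omega^{-1}e_2$. Since $\Sigma$ is a positive multiple of $\Omega^{-1}$,
\begin{equation*}
\Pi Z=Z-\frac{\min\{\nu^\top\Omega Z,0\}}{|\nu|_\Omega^2}\,\nu=Z-\frac{\min\{Z_2,0\}}{\Sigma_{22}}\,\Sigma e_2 .
\end{equation*}
\hfill$\square$

\end{document}
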